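\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Rmk}[Thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}

\title{Viscosity Estimation for the Stochastic Navier-Stokes Equations by an Energy Balance for Single Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cialenco and Glatt-Holtz on the consistency and asymptotic normality of spectral estimators for the viscosity of the 2D stochastic Navier-Stokes equations. Earlier proofs split the solution into a Gaussian part and a smoother residual. We use instead one application of It\^o's formula to each Fourier mode of the solution itself. The argument covers periodic and bounded domains over the full range of parameters, and it gives almost sure consistency.
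\end{abstract}

\section{Introduction}

The coefficient of the leading operator in a parabolic stochastic partial differential equation (SPDE) can often be recovered from one trajectory observed over a finite time. High Fourier modes relax so quickly that, for them, a fixed observation window is very long. The spectral method exploits this by building an estimator from the first $N$ modes and letting $N\to\infty$. It was introduced for linear equations by Huebner, Khasminskii and Rozovskii \cite{HKR}; see \cite{Lot} for a survey. Cialenco and Glatt-Holtz \cite{CGH} were the first to carry it out for a nonlinear equation.

Their model is the 2D Navier-Stokes system
\begin{equation}\label{eq:NSE}
\begin{gathered}
dU+\big((U\cdot\nabla)U-\nu\Delta U+\nabla P\big)dt=\sum_{k\ge1}\lambda_k^{-\gamma}\Phi_k\,dW_k,\\
\nabla\cdot U=0,\qquad U(0)=U_0,
\end{gathered}
\end{equation}
with unknown viscosity $\nu>0$. In the \emph{periodic case} the domain $\D$ is a square torus of side $L$, and $U$ has mean zero. In the \emph{Dirichlet case} $\D\subset\mathbb{R}^2$ is smooth and bounded, and $U=0$ on $\partial\D$. The $(\lambda_k,\Phi_k)$ are the eigenpairs of the Stokes operator $A$, and the $W_k$ are independent Brownian motions.

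Let $U^N$ be the projection of $U$ on the first $N$ eigenfunctions, and let $B(U)$ be the Leray projection of $(U\cdot\nabla)U$. The three estimators of \cite{CGH} depend on a tuning parameter $\alpha$ and can be written as
\begin{equation}\label{eq:est}
\begin{gathered}
\hat\nu_N=-\frac{\int_0^T(A^{1+2\alpha}U^N,dU^N)}{\int_0^T|A^{1+\alpha}U^N|^2dt},\\
\tilde\nu_N=\hat\nu_N-\kappa_N(B(U)),\qquad
\check\nu_N=\hat\nu_N-\kappa_N(B(U^N)),
\end{gathered}
\end{equation}
where
\[
\kappa_N(F):=\frac{\int_0^T(A^{1+2\alpha}U^N,F)\,dt}{\int_0^T|A^{1+\alpha}U^N|^2dt}.
\]
We reprove the main result of \cite{CGH}, with almost sure convergence in place of convergence in probability.

\begin{Thm}\label{thm:basic}
Let $\gamma>1$, with $\gamma<5/4$ in the Dirichlet case, and let $U_0\in D(A^{\gamma-1/2})$.
\begin{itemize}
\item[(i)] For $\alpha>\gamma-1$, all three estimators converge to $\nu$ almost surely.
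\item[(ii)] For $\alpha>\gamma-1/2$, the law of $N(\tilde\nu_N-\nu)$ converges to a centered Gaussian law.
\end{itemize}
\end{Thm}

The main difficulty is to find the exact growth of the denominator in \eqref{eq:est}, since the modes are coupled and their laws are unknown. In \cite{CGH} one writes $U=\bar U+R$, where $\bar U$ solves the stochastic Stokes equation. The part $\bar U$ is handled through second and fourth moments and a law of large numbers. The residual $R$ requires a separate regularity theory, stopping times and a second law of large numbers. Pasemann and Stannat \cite{PS} extended this scheme to general semilinear equations, and a streamlined version appears in \cite{PFABS}. The same splitting is used for local measurements in \cite{ACP}. Every earlier proof known to us rests on it.

Our proof has no splitting. It rests on the observation that a high mode dissipates the energy that the noise puts into it. For $e_k=\lambda_k^{1+2\gamma}\int_0^T(U,\Phi_k)^2dt$, It\^o's formula gives, almost surely for all large $k$,
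\[
|2\nu e_k-T|\le\epsilon(1+e_k)+2\rho_k/\epsilon ,
\]
where $\rho_k$ measures the $k$th coefficients of $U_0$ and $B(U)$. Summed against summable weights, this inequality gives the higher regularity of $U$. Summed against divergent weights, it gives the growth of the denominator and of the quadratic variation in the central limit theorem. Thus the proof needs no moment computation, law of large numbers, stopping time or Galerkin approximation. The nonlinear term enters through one bound, which we derive from Sobolev inequalities of integer order. This bound replaces both the fractional product estimate and the interpolation theory for $D(A^s)$ used in \cite{CGH}.

Several ingredients come from earlier work. Nguyen and Shirikyan \cite{NS} estimate the viscosity from the balance of the \emph{total} energy in the different regime $T\to\infty$. Controlling the martingale in an energy balance by an exponential supermartingale is standard in stochastic fluid dynamics \cite[Chapter 2]{KS}. The error representation \eqref{eq:error} and the Cauchy-Schwarz bound for $\kappa_N$ follow \cite{CGH}. As in \cite{PFABS}, we gain regularity in small steps and apply the central limit theorem to the whole error martingale.

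Section~\ref{sec:setting} fixes the setting and proves two preliminary lemmas. Section~\ref{sec:results} rewrites the estimation error and states the theorem precisely. Section~\ref{sec:proof} contains its proof.

\section{Mathematical Setting}\label{sec:setting}

\subsection{The Stochastic Navier-Stokes System}

We write $(\cdot,\cdot)$ and $|\cdot|$ for the inner product and norm of $L^2(\D)$, and $\|v\|:=|\nabla v|$. Let $H$ be the space of divergence free $L^2$ fields that have mean zero (periodic case) or zero normal trace (Dirichlet case), and let $P_H$ be the orthogonal projection onto $H$. Let $V=H\cap H^1$ in the periodic case and $V=H\cap H^1_0$ in the Dirichlet case. Put $B(v,v')=P_H((v\cdot\nabla)v')$ and $B(v)=B(v,v)$.

The operator $A=-P_H\Delta$, with domain $H^2\cap V$, satisfies $|A^{1/2}v|=\|v\|$. Its eigenfunctions $\Phi_k$ form an orthonormal basis of $H$, and its eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$ obey Weyl's law
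\begin{equation}\label{eq:weyl}
\lim_{k\to\infty}\lambda_k/k=\Lambda:=4\pi/\mathrm{area}(\D).
\end{equation}
On the torus this is a count of lattice points; for bounded domains see \cite{Met}. We denote by $P_N$ the projection on $\mathrm{span}\{\Phi_1,\dots,\Phi_N\}$, and by $Q_\mu$ the projection on the modes with $\lambda_k\ge\mu$.

We use the following textbook facts \cite{Tem}. Elliptic regularity and the inequalities of Sobolev and Ladyzhenskaya give, for $v\in D(A)$,
\begin{equation}\label{eq:sob}
\begin{gathered}
\|v\|_{H^2}\le c|Av|,\qquad \|v\|_{L^4}\le c\|v\|,\\
\|v\|_{L^\infty}+\|\nabla v\|_{L^4}\le c\|v\|^{1/2}|Av|^{1/2}.
\end{gathered}
\end{equation}
The projection $P_H$ is bounded on $H^1$. In the Dirichlet case, every $h\in H^1$ satisfies
\begin{equation}\label{eq:trace}
\|h\|_{L^2(\partial\D)}^2\le c|h|\,\|h\|_{H^1},
\end{equation}
as one sees by applying the divergence theorem to $h^2$ times a smooth extension of the unit normal.

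The $W_k$ are Brownian motions for a filtration satisfying the usual conditions. As in \cite{CGH}, the observed process is a \emph{strong solution} of \eqref{eq:NSE}. This means that $U$ is adapted, that $U(0)=U_0$, that
\begin{equation}\label{eq:strong}
U\in C([0,T];V)\cap L^2(0,T;D(A))\quad\text{a.s.},
\end{equation}
and that the modes $u_k=(U,\Phi_k)$ satisfy
\begin{equation}\label{eq:modes}
du_k+\big(\nu\lambda_ku_k+(B(U),\Phi_k)\big)dt=\lambda_k^{-\gamma}dW_k .
\end{equation}
For $\gamma>1$ and $U_0\in V$ there is exactly one such solution; see \cite{GHZ} and \cite[Chapter 2]{KS}. We use nothing about $U$ beyond this definition.

\subsection{Two Limit Theorems for Martingales}

Both parts of the next lemma are standard.

\begin{Lem}\label{lem:mart}\mbox{}
\begin{itemize}
\item[(i)] For any continuous adapted real processes $\xi_k$, almost surely,
\[
\lambda_k^{-1/2}\int_0^T\xi_k\,dW_k=o\Big(1+\int_0^T\xi_k^2\,dt\Big)\quad\text{as }k\to\infty .
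\]
\item[(ii)] Let $Z_N$ be continuous local martingales starting at $0$. If $\langle Z_N\rangle_T$ converges in probability to a constant $\sigma^2$, then $Z_N(T)$ converges in law to $\mathcal N(0,\sigma^2)$.
\end{itemize}
\end{Lem}

\begin{proof}
(i) A positive local martingale is a supermartingale. Hence the two variables $\exp(\pm\int_0^T\xi_kdW_k-\frac12\int_0^T\xi_k^2dt)$ have mean at most $1$. By Markov's inequality, the bound
\[
\Big|\int_0^T\xi_k\,dW_k\Big|\le\frac12\int_0^T\xi_k^2\,dt+2\log k
\]
fails with probability at most $2k^{-2}$. By the Borel-Cantelli lemma it holds almost surely for all large $k$. The claim follows since $\lambda_k^{-1/2}\log k\to0$.

(ii) By the Dambis-Dubins-Schwarz theorem \cite[Chapter V]{RY}, we have $Z_N(T)=\beta_N(\langle Z_N\rangle_T)$ for a Brownian motion $\beta_N$, possibly on a larger probability space. Thus $\Prb(|Z_N(T)-\beta_N(\sigma^2)|>\epsilon)$ is at most
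\[
\Prb\big(|\langle Z_N\rangle_T-\sigma^2|>\delta\big)+\Prb\Big(\sup_{|t-\sigma^2|\le\delta}|\beta_N(t)-\beta_N(\sigma^2)|>\epsilon\Big).
\]
The last term does not depend on $N$. Let $N\to\infty$ and then $\delta\to0$.
\end{proof}

\subsection{The Nonlinear Term}

\begin{Lem}\label{lem:B}
Let $r\ge1$ in the periodic case and $r=1$ in the Dirichlet case. If $0\le s<r-3/4$, then
\[
|A^sB(v)|\le c\|v\|\,|A^rv|\qquad\text{for all }v\in D(A^r).
\]
\end{Lem}

\begin{proof}
With $\mu_j=2^j\lambda_1$ we have $|A^sB(v)|\le\sum_{j\ge0}\mu_{j+1}^s|Q_{\mu_j}B(v)|$. It is therefore enough to show that, for all $\mu>0$,
\begin{equation}\label{eq:tail}
|Q_\mu B(v)|\le c\mu^{3/4-r}\|v\|\,|A^rv| .
\end{equation}

\emph{Periodic case.} We use the usual separation of frequencies. Write $v=a+b$ with $b=Q_{\mu/4}v$. The wave vectors of $a$ are shorter than $\sqrt\mu/2$, so $Q_\mu B(a)=0$. Since $B(v)=B(a)+B(a,b)+B(b,v)$, \eqref{eq:sob} gives
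\[
|Q_\mu B(v)|\le\|a\|_{L^4}\|\nabla b\|_{L^4}+\|b\|_{L^\infty}\|v\|\le c\|v\|\,\|b\|^{1/2}|Ab|^{1/2}.
\]
Now \eqref{eq:tail} follows from $\|b\|\le(\mu/4)^{1/2-r}|A^rv|$ and $|Ab|\le(\mu/4)^{1-r}|A^rv|$.

\emph{Dirichlet case.} Let $g=B(v)$. From \eqref{eq:sob} and the boundedness of $P_H$ on $H^1$ we obtain two bounds that are also used in \cite{CGH}:
\begin{align*}
|g|&\le\|v\|_{L^\infty}\|v\|\le c\|v\|^{3/2}|Av|^{1/2},\\
\|g\|_{H^1}&\le c\big(\|\nabla v\|_{L^4}^2+\|v\|_{L^\infty}\|v\|_{H^2}\big)\le c\|v\|^{1/2}|Av|^{3/2}.
\end{align*}
Thus $m:=\mu^{-1/4}|g|^{1/2}\|g\|_{H^1}^{1/2}\le c\mu^{-1/4}\|v\||Av|$. Put $y=|Q_\mu g|\le|g|$ and $z=A^{-1}Q_\mu g$, so that $|Az|=y$ and $\|z\|\le\mu^{-1/2}y$. As $g\in H$, we have $y^2=(g,Az)=(g,-\Delta z)$. Green's formula and \eqref{eq:trace} then give
\begin{align*}
y^2&=(\nabla g,\nabla z)-\int_{\partial\D}g\cdot\partial_nz\\
&\le\|g\|_{H^1}\|z\|+c\big(|g|\,\|g\|_{H^1}\|z\|\,|Az|\big)^{1/2}\le m^2+cmy .
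\end{align*}
Hence $y\le cm$, which is \eqref{eq:tail} with $r=1$.
\end{proof}

\section{Estimators for $\nu$: The Error and the Main Results}\label{sec:results}

Rescale the modes by setting
\[
x_k:=\lambda_k^{\gamma+1/2}u_k,\qquad f_k:=\lambda_k^{\gamma-1/2}(B(U),\Phi_k).
\]
Then \eqref{eq:modes} becomes
\begin{equation}\label{eq:x}
dx_k=-\lambda_k(\nu x_k+f_k)\,dt+\lambda_k^{1/2}dW_k .
\end{equation}
Define
\[
e_k:=\int_0^Tx_k^2\,dt,\qquad S_N(q):=\sum_{k=1}^N\lambda_k^qe_k,\qquad p:=2(\alpha-\gamma)+1 .
\]
The denominator in \eqref{eq:est} is $S_N(p)$. It is almost surely positive, because $x_1$ has nonzero quadratic variation. Inserting \eqref{eq:modes} in \eqref{eq:est} gives
\begin{equation}\label{eq:error}
\tilde\nu_N-\nu=-\frac{M_N(T)}{S_N(p)},\qquad M_N(t):=\sum_{k=1}^N\lambda_k^{p-1/2}\int_0^tx_k\,dW_k .
\end{equation}
Note that $\langle M_N\rangle_T=S_N(2p-1)$. We shall find the growth of $S_N(q)$ for every $q>-1$. The two conditions on $\alpha$ below say exactly that $p>-1$ and that $2p-1>-1$.

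\begin{Thm}\label{thm:main}
Let $\gamma>1$, with $\gamma<5/4$ in the Dirichlet case. Let $U$ be a strong solution of \eqref{eq:NSE} with $U_0\in D(A^{\gamma-1/2})$.
\begin{itemize}
\item[(i)] If $\alpha>\gamma-1$, then $\tilde\nu_N$, $\check\nu_N$ and $\hat\nu_N$ converge to $\nu$ almost surely.
\item[(ii)] If $\alpha>\gamma-1/2$, then
\[
N(\tilde\nu_N-\nu)\overset{d}{\longrightarrow}\mathcal N\Big(0,\ \frac{2\nu(\alpha-\gamma+1)^2}{\Lambda T(\alpha-\gamma+1/2)}\Big).
\]
\end{itemize}
\end{Thm}

\begin{Rmk}
Theorem 3.1 of \cite{CGH} has the same ranges of $\alpha$ and $\gamma$. It assumes $U_0\in D(A^\beta)$ for some $\beta>\gamma-1/2$, and it asserts (i) in probability. Its variance has $\lambda_1$ in place of $\Lambda$, because Weyl's law is written there as $\lambda_k/k\to\lambda_1$. That constant should be read as $\Lambda$, which in general is not the first eigenvalue. On the torus, for instance, $\Lambda=\lambda_1/\pi$.
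\end{Rmk}

\section{Proof of the Main Theorem}\label{sec:proof}

The hypotheses of Theorem~\ref{thm:main} are in force throughout this section.

\subsection{The Energy Balance for a Single Mode}

We collect the contributions of the initial condition and the nonlinear term in
\[
\rho_k:=\lambda_k^{-1}x_k(0)^2+\int_0^Tf_k^2\,dt .
\]

\begin{Prop}\label{prop:balance}
Almost surely, for every $\epsilon\in(0,1)$ and all sufficiently large $k$,
\begin{equation}\label{eq:balance}
|2\nu e_k-T|\le\epsilon(1+e_k)+2\rho_k/\epsilon .
\end{equation}
\end{Prop}

\begin{proof}
To avoid a term at time $T$, we use the weight $\phi_k(t)=1-e^{-2\nu\lambda_k(T-t)}$. It satisfies
\[
0\le\phi_k\le1,\quad\phi_k(T)=0,\quad\phi_k'=-2\nu\lambda_k(1-\phi_k),\quad\int_0^T(1-\phi_k)\,dt\le\frac1{2\nu\lambda_k}.
\]
By \eqref{eq:x} and It\^o's formula,
\[
\lambda_k^{-1}d(\phi_kx_k^2)=\big(\phi_k-2\nu x_k^2-2\phi_kx_kf_k\big)dt+2\lambda_k^{-1/2}\phi_kx_k\,dW_k .
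\]
Integrating over $[0,T]$, we find
\[
|2\nu e_k-T|\le\frac1{2\nu\lambda_k}+\frac{x_k(0)^2}{\lambda_k}+2\int_0^T|x_kf_k|\,dt+2\lambda_k^{-1/2}\Big|\int_0^T\phi_kx_k\,dW_k\Big| .
\]
The first term tends to zero, and the last is almost surely $o(1+e_k)$ by Lemma~\ref{lem:mart}(i). By Young's inequality, the two middle terms add up to at most $\epsilon e_k/2+2\rho_k/\epsilon$.
\end{proof}

We now sum \eqref{eq:balance} in two ways, working on a fixed sample path. For $s\ge0$, Parseval's identity reads
\begin{align}
\sum_k\lambda_k^{2s+1-2\gamma}e_k&=\int_0^T|A^{s+1}U|^2dt,\label{eq:pe}\\
\sum_k\lambda_k^{2s+1-2\gamma}\rho_k&=|A^{s+1/2}U_0|^2+\int_0^T|A^sB(U)|^2dt.\label{eq:prho}
\end{align}

\begin{Lem}\label{lem:reg}
Write $U^\infty=U$. There is $s>\gamma-1$ such that
\[
K:=\sup_{1\le N\le\infty}\int_0^T|A^sB(U^N)|^2dt<\infty\quad\text{a.s.}
\]
\end{Lem}

\begin{proof}
We have $\sup_{t\le T}\|U\|<\infty$, and $P_N$ increases neither $\|v\|$ nor $|A^rv|$. So it suffices to show that $U\in L^2(0,T;D(A^r))$ for some $r>\gamma-1/4$ allowed in Lemma~\ref{lem:B}. If $\gamma<5/4$, then $r=1$ works by \eqref{eq:strong}. This settles the Dirichlet case.

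In the periodic case, suppose that $U\in L^2(0,T;D(A^r))$ with $1\le r\le\gamma-1/4$, and put $s=r-7/8$. Then $s<\gamma-1$, so $\sum_k\lambda_k^{2s+1-2\gamma}<\infty$. The sum \eqref{eq:prho} is also finite, by Lemma~\ref{lem:B} and the assumption on $U_0$. Taking $\epsilon<\min\{1,\nu\}$ in \eqref{eq:balance} shows that $e_k=O(1+\rho_k)$. Hence \eqref{eq:pe} is finite, that is, $U\in L^2(0,T;D(A^{r+1/8}))$. Starting from $r=1$, we pass $\gamma-1/4$ in finitely many steps.
\end{proof}

\begin{Lem}\label{lem:growth}
For every $q>-1$,
\[
\lim_{N\to\infty}\frac{S_N(q)}{N^{q+1}}=\frac{T\Lambda^q}{2\nu(q+1)}\quad\text{a.s.}
\]
\end{Lem}

\begin{proof}
Let $w_N=\sum_{k\le N}\lambda_k^q$. By \eqref{eq:weyl}, $w_N/N^{q+1}\to\Lambda^q/(q+1)$, so we must show that $\theta_N:=S_N(q)/w_N\to T/(2\nu)$.

Lemma~\ref{lem:reg} shows that \eqref{eq:prho} is finite for $s=\gamma-1$, that is, $\sum_k\rho_k/\lambda_k<\infty$. By dominated convergence,
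\[
\frac1{w_N}\sum_{k\le N}\lambda_k^q\rho_k\le c\sum_{k\le N}\Big(\frac{\lambda_k}{\lambda_N}\Big)^{q+1}\frac{\rho_k}{\lambda_k}\longrightarrow0 .
\]
Fix $0<\epsilon<\min\{1,\nu\}$, multiply \eqref{eq:balance} by $\lambda_k^q/w_N$ and sum over $k\le N$. The finitely many exceptional $k$ contribute $o(1)$, since $w_N\to\infty$. Therefore
\[
|2\nu\theta_N-T|\le\epsilon(1+\theta_N)+o(1),
\]
and so
\[
\frac{T-\epsilon}{2\nu+\epsilon}\le\liminf_{N\to\infty}\theta_N\le\limsup_{N\to\infty}\theta_N\le\frac{T+\epsilon}{2\nu-\epsilon}.
\]
Letting $\epsilon\to0$ finishes the proof.
\end{proof}

\subsection{Consistency of the Estimators}

Let $\alpha>\gamma-1$, so that $p>-1$. By Lemma~\ref{lem:mart}(i), the $k$th term of $M_N(T)$ is almost surely $o(\lambda_k^p(1+e_k))$. By Lemma~\ref{lem:growth}, both $\sum_{k\le N}\lambda_k^p(1+e_k)$ and $S_N(p)$ diverge like $N^{p+1}$. Hence $M_N(T)=o(S_N(p))$, and \eqref{eq:error} gives $\tilde\nu_N\to\nu$ almost surely.

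For the other two estimators it remains to show that $\kappa_N(F)\to0$ for $F=B(U)$ and $F=B(U^N)$. Take $s$ as in Lemma~\ref{lem:reg}, decreased if necessary so that $\gamma-1<s\le\alpha$. By the Cauchy-Schwarz inequality and Lemma~\ref{lem:growth}, almost surely,
\[
\kappa_N(F)^2\le\frac{\int_0^T|A^\alpha P_NF|^2dt}{S_N(p)}\le\frac{\lambda_N^{2(\alpha-s)}K}{S_N(p)}=O\big(N^{2(\gamma-1-s)}\big)\longrightarrow0 .
\]
This proves Theorem~\ref{thm:main}(i).

\subsection{Asymptotic Normality}

Let $\alpha>\gamma-1/2$, so that $p>0$. By \eqref{eq:error},
\[
N(\tilde\nu_N-\nu)=-\frac{N^{-p}M_N(T)}{N^{-p-1}S_N(p)} .
\]
Lemma~\ref{lem:growth}, with $q=2p-1$ and with $q=p$, gives almost surely
\[
\langle N^{-p}M_N\rangle_T=\frac{S_N(2p-1)}{N^{2p}}\to\frac{T\Lambda^{2p-1}}{4\nu p},\qquad
\frac{S_N(p)}{N^{p+1}}\to\frac{T\Lambda^p}{2\nu(p+1)} .
\]
By Lemma~\ref{lem:mart}(ii) and Slutsky's lemma, $N(\tilde\nu_N-\nu)$ converges in law to a centered Gaussian variable with variance
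\[
\frac{T\Lambda^{2p-1}}{4\nu p}\cdot\frac{4\nu^2(p+1)^2}{T^2\Lambda^{2p}}
=\frac{\nu(p+1)^2}{\Lambda Tp}
=\frac{2\nu(\alpha-\gamma+1)^2}{\Lambda T(\alpha-\gamma+1/2)} .
\]
This proves Theorem~\ref{thm:main}(ii), and with it Theorem~\ref{thm:basic}. \qed

\begin{thebibliography}{99}

\bibitem{ACP} R.~Altmeyer, I.~Cialenco and G.~Pasemann. Parameter estimation for semilinear SPDEs from local measurements. arXiv:2004.14728.

\bibitem{CGH} I.~Cialenco and N.~Glatt-Holtz. Parameter estimation for the stochastically perturbed Navier-Stokes equations. \emph{Stochastic Process. Appl.} 121 (2011), 701--724. arXiv:1006.1952.

\bibitem{GHZ} N.~Glatt-Holtz and M.~Ziane. Strong pathwise solutions of the stochastic Navier-Stokes system. \emph{Adv. Differential Equations} 14 (2009), 567--600.

\bibitem{HKR} M.~Huebner, R.~Khasminskii and B.~L.~Rozovskii. Two examples of parameter estimation for stochastic partial differential equations. In \emph{Stochastic Processes}, Springer, 1993, 149--160.

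\bibitem{KS} S.~Kuksin and A.~Shirikyan. \emph{Mathematics of Two-Dimensional Turbulence}. Cambridge University Press, 2012.

\bibitem{Lot} S.~V.~Lototsky. Statistical inference for stochastic parabolic equations: a spectral approach. \emph{Publ. Mat.} 53 (2009), 3--45.

\bibitem{Met} G.~M\'etivier. Valeurs propres d'op\'erateurs d\'efinis par la restriction de syst\`emes variationnels \`a des sous-espaces. \emph{J. Math. Pures Appl.} 57 (1978), 133--156.

\bibitem{NS} T.~H.~Nguyen and A.~Shirikyan. Viscosity estimation for 2D pipe flows I. Construction, consistency, asymptotic normality. arXiv:2407.07369.

\bibitem{PFABS} G.~Pasemann, S.~Flemming, S.~Alonso, C.~Beta and W.~Stannat. Diffusivity estimation for activator-inhibitor models: theory and application to intracellular dynamics of the actin cytoskeleton. arXiv:2005.09421.

\bibitem{PS} G.~Pasemann and W.~Stannat. Drift estimation for stochastic reaction-diffusion systems. \emph{Electron. J. Stat.} 14 (2020), 547--579.

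\bibitem{RY} D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer, 1999.

\bibitem{Tem} R.~Temam. \emph{Navier-Stokes Equations: Theory and Numerical Analysis}. AMS Chelsea, 2001.

\end{thebibliography}

\end{document}
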